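# Local Linear Oracles on Arbitrary Convex Sets with $\Theta(T^{1-2^{1-d}})$ Linear Optimizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection-free learners for streaming data, including the window-private learner of Lou and Cheung, obtain logarithmic regret from a local linear oracle. This oracle minimizes a linear function over the part of the constraint set near the current iterate. Its known construction needs a polytope and spends one linear optimization per query, although successive queries are made at neighboring points. We ask how many linear optimizations a walk of $T$ queries needs on an arbitrary convex set, when each answer may err by a fixed fraction of the query radius. For a radius of $1/T$ times the diameter, the scale used for strongly convex losses, the answer is $\Theta(T^{1-2^{1-d}})$ in every fixed dimension $d\ge2$. We also determine the answer, up to constant factors, for every larger radius. The same exponent is sharp for approximating the convex hull of a curve by a polytope. As an application, we give a window-private learner with $O(\ln T)$ regret on every compact convex set, using at most one linear optimization per round and $O(T^{1-2^{1-d}})$ in total.**

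***Index Terms*—Online Convex Optimization, Projection-free Learning, Local Linear Oracle, Oracle Complexity, Privacy Expiration**

## I. Introduction

A model trained on a data stream is revised after every observation, and each revision must respect the constraints of the task. When projection onto the constraint set is expensive, a common alternative is to access the set through a linear oracle (LO), which optimizes a linear function over it [2]. Lou and Cheung [1] combine this approach with privacy expiration [4] for constrained online convex optimization (COCO). Their $O(\ln T)$ regret bound rests on the local linear oracle (LLOO) of Garber and Hazan [3]. That oracle applies to polytopes, depends on a geometric constant of the polytope, and makes one LO call per query.

For general sets and strongly convex losses, [5], [6] obtain regret $O(T^{2/3})$. Recently, [7], [8] prove lower bounds for projection-free learning in dimensions that grow with $T$, and [9] studies optimization with exact local minimization as a given primitive.

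In fixed dimension, there are two standard ways to answer local queries of radius $r$ on a general set of diameter $D$. Cutting-plane methods spend $O(\log(D/r))$ calls on each query [10], [11]. Alternatively, the whole set can be approximated by a polytope with $O((D/r)^{(d-1)/2})$ vertices [12], [13], which in the plane can be found by the sandwich algorithm [14]. Strongly convex losses lead to $r\approx D/T$, and then neither bound is sublinear in $T$ for $d\ge3$.

Both approaches ignore a feature of Algorithm 2 in [1]: its iterate moves by less than the query radius. The learner therefore sees the constraint set only along a curve. This paper asks how many LO calls it takes to learn a convex set along a curve that is revealed online.

Several of our tools come from earlier work. [15] approximates a body by Macbeath regions of a slightly enlarged body, and [16] counts Macbeath regions according to their volume. We count them according to all their widths, using the universal barrier of [17] and a smooth form of the parallel-surface argument of [12], [13]. Our learner keeps an infeasible iterate next to a feasible one, as in [18].

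**Contributions.** 1) We construct an approximate LLOO for every compact convex set that answers $T$ queries with sublinearly many LO calls. 2) We prove a matching lower bound for randomized methods, for all radii from $D/T$ to $D$. 3) We deduce a sharp bound for approximating convex hulls of curves. 4) We extend window-private projection-free COCO with logarithmic regret from polytopes to arbitrary convex sets, with a vanishing fraction of rounds calling the oracle. All proofs are in the Appendix.

## II. Background

### A. Problem Setup

Let $\mathcal C\subset\mathbb R^d$, $d\ge2$, be a nonempty compact convex set of diameter at most $D$. Its support function is $h(n)=\max_{x\in\mathcal C}\langle n,x\rangle$. An *LO call* with direction $n$ returns a maximizer, with ties broken arbitrarily. We count LO calls and do not charge for arithmetic on stored answers.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\mathbb B=\mathbb B(0,1)$. Throughout,
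$$m=d-1,\qquad \alpha=1-2^{1-d}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $d$ and on the tolerance $\eta$ below.

### B. Local Linear Oracle along a Walk

*Definition 1:* (Walk of Local Queries) Fix $0<r\le D$ and $0<\eta<1$. A walk is a sequence of queries $(x_t,g_t)\in\mathcal C\times\mathbb R^d$ with $\|x_{t+1}-x_t\|\le r$. Queries may depend on earlier answers. A valid answer is a point $p_t\in\mathcal C$ such that
$$\langle g_t,p_t\rangle\le\min_{y\in\mathcal C\cap\mathbb B(x_t,r)}\langle g_t,y\rangle+\eta r\|g_t\|,\tag{1}$$
$$\|p_t-x_t\|\le(1+\eta)r.\tag{2}$$

Assumption 1 of [1] has no error term in (1), and has a polytope-dependent factor in place of $1+\eta$ in (2). Some tolerance is natural if calls are to be saved, since an exact query with $r=D$ is itself an LO call. Our construction also returns the following certificate.

*Definition 2:* (Local Sandwich) A sandwich at $x$ is a polytope $V$ and a polyhedron $U$ with $V\subseteq\mathcal C\subseteq U$, such that every point of $U\cap\mathbb B(x,r)$ is within distance $\eta r$ of $V$.

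Given a sandwich at $x_t$, any minimizer of $\langle g_t,\cdot\rangle$ over $V\cap\mathbb B(x_t,(1+\eta)r)$ is a valid answer.

### C. Window Private Gradient Summation

In COCO the learner plays $x_t\in\mathcal C$ and then receives a loss $f_t$. Its regret is
$$Regret(T)=\sum_{t\le T}f_t(x_t)-\min_{u\in\mathcal C}\sum_{t\le T}f_t(u).$$
We assume that each loss is $\mu$-strongly convex on $\mathcal C$, with gradients of norm at most $L$. Strong monotonicity of the gradient then bounds the diameter of $\mathcal C$ by $2L/\mu$.

Window differential privacy [4], [1] requires the outputs up to each time to be differentially private with respect to each of the latest $W$ inputs. The window tree mechanism receives the adaptively chosen gradients $\nabla_t=\nabla f_t(x_t)$ and releases
$$\hat g_t=\sum_{\tau\le t}\nabla_\tau+\xi_t.$$
We use it as a black box satisfying $\mathbb E\|\xi_t\|\le\varsigma$ for all $t$. For Gaussian perturbation, integrating the tail bound in [1, Lemma 4] gives $\varsigma=O(L\sqrt d\,\log_2^{1.5}W\,\ln(1/\delta)/\epsilon)$.

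## III. Proposed Method

For $1\le\Delta\le T$, define
$$N_d(T,\Delta)=\min_{1\le k\le m}\;T\left(\frac{\Delta^{k/2}}{T}\right)^{2^{k-m}}.\tag{3}$$
This section shows that $N_d(T,D/r)$ is the oracle complexity of a walk of $T$ queries. The term $k=m$ is the classical bound $\Delta^{(d-1)/2}$. The function is nondecreasing in $\Delta$, and $N_d(T,T)=T^\alpha$. Table I compares the methods at this last scale.

**TABLE I. Cost of $T$ local queries with $r=D/T$ in fixed dimension**

| Method | Constraint set | Answers | Cost |
|---|---|---|---|
| LLOO [3], used in [1] | polytope | exact, radius enlarged by a geometric factor | $T$ calls |
| Cutting planes [10], [11] | any | approximate | $O(T\log T)$ calls |
| Global approximation [12], [13] | any | approximate | $O(T^{(d-1)/2})$ vertices |
| Algorithm 1 | any | approximate | $O(T^{1-2^{1-d}})$ calls |
| Lower bound | polytopes suffice | approximate | $\Omega(T^{1-2^{1-d}})$ calls |

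### A. A Mini-example in Three Dimensions

Take $r=1$. A ball of radius $R$ has about $R$ disjoint caps of unit height, spaced about $\sqrt R$ apart. A walk of length $T=R^{3/2}$ can therefore visit about $T^{2/3}$ places that must be explored separately.

An elongated body is harder. Consider the points
$$(q^2a_1,\;qa_2,\;a_1^2+a_2^2),\qquad 0\le a_1<q^2,\quad 0\le a_2<q,$$
with integer $a_1,a_2$. They lie on a paraboloid of bounded slope, and each is at least a constant distance from the hull of the others. A row with fixed $a_1$ has length $O(q^2)$, and so does the move to the next row. A walk of length $T\approx q^4$ thus visits $q^3\approx T^{3/4}$ corners. Each further dimension permits one more level of nesting. The next subsection shows that no convex set is harder than these examples.

### B. Local Norms and Their Packing Number along a Curve

Let $\Omega$ be the interior of $\mathcal C+\mathbb B$. For $x\in\Omega$, define
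$$\gamma_x(n)=h(n)-\langle n,x\rangle+\|n\|,\qquad P_x=\{n:\gamma_x(n)\le1\},\tag{4}$$
$$S_x=\operatorname{conv}(P_x\cup-P_x),\qquad \|u\|_x=\max_{n\in S_x}\langle n,u\rangle.$$
The set $\Omega$ consists exactly of the points $x$ for which $\gamma_x$ is positive away from the origin. The unit ball of $\|\cdot\|_x$ is the Macbeath region of $\mathcal C+\mathbb B$ at $x$, translated to the origin. For $x\in\mathcal C$ we have $\gamma_x(n)\ge\|n\|$, so
$$S_x\subseteq\mathbb B,\qquad \|u\|_x\le\|u\|.\tag{5}$$

*Lemma 1:* If $x\in\Omega$ and $\|y-x\|_x\le\theta<1$, then $y\in\Omega$ and $(1-\theta)S_y\subseteq S_x\subseteq(1+\theta)S_y$.

*Theorem 1:* (packing along a curve) Let $c_1,\dots,c_M\in\mathcal C$ lie on a curve of length at most $\ell$ and diameter at most $\Delta$, where $1\le\Delta\le\ell$. If $\|c_j-c_i\|_{c_i}>1/8$ for all $i<j$, then $M\lesssim N_d(\ell,\Delta)$.

### C. Local Linear Oracle with Stored Charts

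A rough estimate of $S_x$ lets us learn $\mathcal C$ throughout a ball of the local norm. The same calls improve the estimate, so errors do not accumulate along the walk.

*Lemma 2:* Let $x\in\mathcal C$ and $0<\theta\le1/4$. Suppose we know an origin-symmetric convex body $A$ with $\frac14S_x\subseteq A\subseteq2S_x$. With $(O(d/\theta))^d$ LO calls, we can compute a polytope $V\subseteq\mathcal C$, a polyhedron $U\supseteq\mathcal C$ and a symmetric polytope $\hat S$ such that:

1. $\frac12S_x\subseteq\hat S\subseteq S_x$;
2. every $z\in U$ with $\|z-x\|_x\le1/2$ is within Euclidean distance $4\theta$ of $V$.

We call $(V,U,\hat S)$ a *chart* with center $x$. Replacing $\|n\|$ by $\sigma\|n\|$ in (4) defines the same objects at *scale* $\sigma$. By rescaling, part 1 holds at every scale.

---
**Algorithm 1** Local Linear Oracle with Stored Charts

**Input:** $D,r,\eta$. Rescale lengths so that $r=1/8$, and set $\theta=\eta/32$.

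1. In round 1, take the least integer $J\ge0$ with $2^J\ge D$. Build charts at $x_1$ at scales $2^J,\dots,2,1$. Use $A=2^{-J}\mathbb B$ for the first and the preceding $\hat S$ for each later one. Store and select the last chart.
2. In round $t\ge2$, select a stored chart whose center $c$ satisfies $\max_{n\in\hat S}\langle n,x_t-c\rangle\le1/8$.
3. If there is none, build, store and select a chart at $x_t$. Take for $A$ the set $\hat S$ selected in round $t-1$.
4. **Output** the pair $(V,U)$ of the selected chart.
---

**Oracle Complexity:** The next two theorems give matching bounds.

*Theorem 2:* (upper bound) Let $\Delta=D/r$. Algorithm 1 returns a sandwich at every point of every walk. It makes $\lesssim1+\log\Delta$ calls in round 1. In any $\ell$ consecutive later rounds, it makes
$$\lesssim N_d(\ell,\min\{\Delta,\ell\})\le\ell^\alpha$$
calls. In particular, for $\Delta\le T$ it answers $T$ queries with $\lesssim N_d(T,\Delta)$ calls.

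*Theorem 3:* (lower bound) Let $1\le\Delta=D/r\le T$ and $0<\eta<1$. Suppose that, on every polytope of diameter at most $D$, a randomized method answers each query with a feasible point satisfying (1) with probability at least $2/3$. Then on some such polytope, some walk of $T$ queries forces $\gtrsim N_d(T,\Delta)$ calls in expectation. This holds even if the walk is announced in advance.

*Corollary 1:* (hulls of curves) For $0<\zeta\le1$, the convex hull of any curve of length at most $1$ in $\mathbb R^d$ is within Hausdorff distance $\zeta$ of a polytope with $\lesssim\zeta^{-\alpha}$ vertices. For each $\zeta$, some such curve requires $\gtrsim\zeta^{-\alpha}$ vertices.

**Discussion:** At $r=D/T$, the complexity is $T^{1/2},T^{3/4},T^{7/8},\dots$ in dimensions $2,3,4,\dots$. At the step size $r=D/\sqrt T$ used for general convex losses, it is $T^{1-2^{2-d}}$ for $d\ge3$. After round 1, the cost of any single query is bounded independently of $D/r$ and of the shape of $\mathcal C$.

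### D. Window Differentially Private COCO on Arbitrary Convex Sets

The update in [1] assumes exact local answers, so we use a different update. It takes a gradient step within the outer polyhedron and plays a nearby point of the inner polytope. Both sets have description size bounded in terms of $d$. We write $\Pi$ for the nearest-point map and put
$$r_t=\frac{8L}{\mu\,2^{\lfloor\log_2t\rfloor}}.$$

---
**Algorithm 2** Window Private COCO with Stored Charts

**Input:** $y_1=z_1\in\mathcal C$, $L$, $\mu$. Set $G_0=0$. In each round $t$:

1. Play $x_t=z_\tau$, where $z_\tau$ is the latest computed point.
2. Give $\nabla_t$ to the summation mechanism and receive $\hat g_t$.
3. Let $b_t$ be $\hat g_t-G_{t-1}$, shortened to length $2L$ if it is longer. Set $G_t=G_{t-1}+b_t$.
4. Append job $t$ to a queue. The job obtains a sandwich $(V_t,U_t)$ at $z_t$ from Algorithm 1, with radius $r_t$ and $\eta=1/8$, restarting that algorithm when $t$ is a power of two. It then computes
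$$y_{t+1}=\Pi_{U_t}\!\left(y_t-\frac{b_t}{\mu t}\right),\qquad z_{t+1}=\Pi_{V_t}(y_{t+1}).$$
5. Process the queue in order, until it is empty or a second LO call would be needed in this round.
---

**Privacy Guarantee:** The point $x_{t+1}$ and all earlier LO calls depend on the losses only through $\hat g_1,\dots,\hat g_t$. By post-processing, Algorithm 2 inherits the window privacy of the summation mechanism.

**Regret Analysis:**

*Theorem 4:* (regret and oracle guarantee) On every compact convex set, Algorithm 2 makes at most one LO call per round and $\lesssim T^\alpha$ calls in $T$ rounds. Even for adaptively chosen losses,
$$\mathbb E\,Regret(T)\le\frac{L(18L+80\varsigma)}{\mu}(1+\ln T)+C_d\frac{L^2}{\mu},$$
where $C_d$ depends only on $d$.

**Discussion:** The coefficient of $\ln T$ involves no geometric constant and depends on $d$ only through the privacy noise. In [1, Theorem 7], which concerns polytopes, a term of order $d\ln T$ remains however small the noise is. Our additive constant is large, since the proof makes $C_d$ doubly exponential in $d$. Also, Theorem 3 concerns the local oracle. It does not assert that every learner with logarithmic regret needs $T^\alpha$ calls.

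## IV. Conclusion

We have determined, up to constants in each fixed dimension, the number of linear optimizations needed to answer a walk of local queries. Formula (3) runs from the classical cost of approximating the whole body to $T^{1-2^{1-d}}$. Stored charts attain it and support window-private learning on every compact convex set. It remains open whether the same savings are possible with polynomial dependence on $d$.

## Appendix

### A. Standard facts

We use three facts from convex geometry; see, for example, [10], [20].

*Proposition A1:* (John) An origin-symmetric convex body $K$ satisfies $E/\sqrt d\subseteq K\subseteq E$ for some origin-symmetric ellipsoid $E$.

*Proposition A2:* (Minkowski–Radon) A convex body $P$ with centroid $b$ satisfies $b-P\subseteq d(P-b)$.

*Proposition A3:* For an origin-symmetric convex body $A$, the set $RA$ is covered by at most $(1+2R/\rho)^d$ translates of $\rho A$.

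### B. Proof of Lemma 1

By homogeneity, $|\langle n,u\rangle|\le\gamma_x(n)\|u\|_x$. Since $\gamma_y(n)=\gamma_x(n)-\langle n,y-x\rangle$, we get
$$(1-\theta)\gamma_x\le\gamma_y\le(1+\theta)\gamma_x.$$
Thus $y\in\Omega$ and $(1-\theta)P_y\subseteq P_x\subseteq(1+\theta)P_y$. Take symmetric convex hulls. ∎

### C. Proof of Theorem 1

Round $\Delta$ up to a power of two, so that $\Delta\le2\ell$.

*Step 1: disjoint regions and their types.* Put $Z_i=\{z:\|z-c_i\|_{c_i}\le1/20\}\subset\Omega$. If $z\in Z_i\cap Z_j$ with $i<j$, two applications of Lemma 1 give $\|\cdot\|_{c_i}\le\frac{21}{19}\|\cdot\|_{c_j}$. Then
$$\|c_j-c_i\|_{c_i}\le\tfrac1{20}\left(1+\tfrac{21}{19}\right)<\tfrac18,$$
a contradiction. So the regions $Z_i$ are disjoint.

By Proposition A1 and (5), each center $c_i$ has orthonormal coordinates and powers of two $\bar w_1\ge\dots\ge\bar w_d\ge1$ such that
$$\|u\|_z^2\asymp\sum_j u_j^2/\bar w_j^2\tag{6}$$
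at $z=c_i$. By Lemma 1, this holds for all $z\in Z_i$. The *type* of $c_i$ is the vector $w$ with $w_j=\min\{\bar w_j,\Delta\}$. Write $s=w_d$.

*Step 2: a barrier.* On $\Omega$, let
$$\phi(z)=\ln\int_{\mathbb R^d}e^{-\gamma_z(n)}\,dn.$$
This is a log-Laplace transform, so it is smooth and convex. Its gradient and Hessian are the mean and covariance of the density proportional to $e^{-\gamma_z}$.

We have $e^{-\gamma_z(n)}=\int_0^\infty e^{-t}\mathbf 1[n\in tP_z]\,dt$. Hence that density is the law of $\Gamma Y$, where $Y$ is uniform on $P_z$ and $\Gamma$ is an independent Gamma variable with mean and variance $d+1$. It follows that
$$|\langle\nabla\phi(z),u\rangle|\le(d+1)\|u\|_z.\tag{7}$$

Choose $n^*\in P_z$ with $|\langle n^*,u\rangle|=\|u\|_z$. The subset $\frac34n^*+\frac14P_z$ of $P_z$ has relative volume $4^{-d}$, and $|\langle\cdot,u\rangle|\ge\frac12\|u\|_z$ on it. Conditioning on $Y$ therefore gives
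$$u^\top\nabla^2\phi(z)u\ge(d+1)\,\mathbb E\langle Y,u\rangle^2\ge4^{-d-1}\|u\|_z^2.\tag{8}$$

*Step 3: one type in one ball.* We claim that a ball of radius $R\le\Delta$ contains
$$\lesssim\prod_{j:\,w_j<R}\min\{R/w_j,\;w_j/s\}\tag{9}$$
centers of type $w$.

The map $\Psi(z)=z+Rs\nabla\phi(z)$ is injective on $\Omega$, because $\phi$ is convex. For each center being counted, put $Z_i'=Z_i\cap\mathbb B(c_i,R)$. By (6) and (7), $\|\nabla\phi\|\lesssim1/s$ on $Z_i'$. The sets $\Psi(Z_i')$ are thus disjoint and lie in a common ball of radius $\lesssim R$.

By (6), $\operatorname{vol}Z_i'\gtrsim\prod_j\min\{w_j,R\}$. Whenever $w_j<R$ we have $w_j=\bar w_j$. So (6) and (8) give, on $Z_i'$,
$$\det\nabla\Psi\gtrsim\prod_{j:\,w_j<R}(1+Rs/w_j^2).$$
Changing variables,
$$\operatorname{vol}\Psi(Z_i')\gtrsim R^d\prod_{j:\,w_j<R}\left(\frac{w_j}{R}+\frac{s}{w_j}\right).$$
Comparison with the volume of the common ball proves (9).

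*Step 4: one type on the curve.* Fix $1\le k\le m$. For a type $w$, put $v_j=w_j/s\ge1$ and
$$X=\prod_{j\le k}\min\{\Delta/w_j,\;w_j/s\},\qquad B_k=X\prod_{k<j\le m}v_j,$$
$$B_i=\frac{\ell}{s\,v_i}\prod_{i<j\le m}v_j\qquad(k<i\le m).$$
Let $M_w$ be the number of centers of type $w$. The curve lies in one ball of radius $\Delta$, so (9) gives $M_w\lesssim B_k$. It is also covered by $\lesssim\ell/w_i$ balls of radius $w_i$, so (9) gives $M_w\lesssim B_i$ for $i>k$.

Give $B_k$ the weight $\lambda=2^{k-m}$, and give $B_i$ the weight $2^{i-1-m}$ for $i>k$. The weights sum to one, and each is at least $\lambda$. For $j>k$, the weight of $B_j$ equals the total weight of $B_k,\dots,B_{j-1}$. Hence $v_j$ cancels from the weighted geometric mean, which equals
$$G=X^\lambda(\ell/s)^{1-\lambda}.$$
Write $[x]=\min\{x,1/x\}$. Since the largest $B_i$ has weight at least $\lambda$,
$$M_w\lesssim\min_iB_i\le G\left(\frac{\min_iB_i}{\max_iB_i}\right)^{\lambda}\le G\prod_{i=k+1}^m[B_i/B_{i-1}]^{\lambda/m}.\tag{10}$$

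*Step 5: summing over types.* For all $a,\beta>0$,
$$\sum_{j\in\mathbb Z}[a2^j]^\beta\le\frac2{1-2^{-\beta}}.\tag{11}$$
The ratio $B_i/B_{i-1}$ is $v_i^{-2}$ times a function of $s,w_1,\dots,w_{i-1}$. Sum (10) over $w_m,w_{m-1},\dots,w_{k+1}$, in this order. By (11), the result is $\lesssim G$.

Next, $X=(\Delta/s)^{k/2}\prod_{j\le k}[w_j/\sqrt{\Delta s}]$. Summing over $w_1,\dots,w_k$ with (11) leaves
$$\lesssim\Delta^{k\lambda/2}\,\ell^{1-\lambda}\,s^{-(k\lambda/2+1-\lambda)}.$$
The exponent of $1/s$ is at least $1/2$. Summing over $s=1,2,4,\dots$ gives $M\lesssim\ell(\Delta^{k/2}/\ell)^\lambda$. Minimize over $k$. ∎

### D. Proof of Lemma 2

Write $P=P_x$, $S=S_x$ and $\tau=\theta/4$. By Proposition A3, there is a set $F$ of $(O(d/\theta))^d$ directions with $8A\subseteq F+\frac{\tau}{2(d+1)}A$. The hypothesis on $A$ gives
$$2S\subseteq F+\tfrac{\tau}{d+1}S.\tag{12}$$
Call the LO on every direction in $F$. Let $V$ be the convex hull of $x$ and the answers, and let
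$$U=\{z:\langle n,z\rangle\le h(n)\text{ for all }n\in F\}.$$
Define $\gamma'$ and $P'$ as in (4), with the support function of $V$ in place of $h$. Then $P\subseteq P'$. The two support functions agree on $F$, so $F\cap P=F\cap P'$, and this set is known. Put $\hat S=\operatorname{conv}(\pm(F\cap P))$.

We first prove
$$P'\subseteq(F\cap P)+\theta S.\tag{13}$$
Let $b$ be the centroid of $P$. Since $0\in P$, Proposition A2 gives $S\subseteq P-P\subseteq(d+1)(P-b)$. Thus $b+S/(d+1)\subseteq P$.

Take $n\in P'\cap2S$. By convexity, $P'$ contains
$$(1-\tau)n+\tau b+\tfrac{\tau}{d+1}S.$$
The center of this set lies in $2S$, so by (12) the set contains some $n'\in F$. Then $n'\in F\cap P$ and $n'-n\in4\tau S=\theta S$.

In particular, $P'\cap2S\subseteq(1+\theta)S$. As $P'$ is convex and contains $0$, it has no point outside $2S$. This proves (13).

*Part 1.* Clearly $\hat S\subseteq S$. By (13), $S\subseteq\hat S+\theta S$. Comparing support functions gives $(1-\theta)S\subseteq\hat S$.

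*Part 2.* Let $z\in U\setminus V$ satisfy $\|z-x\|_x\le1/2$, and let $\varrho$ be its distance to $V$. Take the positive multiple $n$ of $z-\Pi_V(z)$ with $\gamma'(n)=1$. Then
$$1=\langle n,z-x\rangle-\varrho\|n\|+\|n\|.\tag{14}$$
By (13), choose $n'\in F\cap P$ with $n-n'\in\theta S$. Since $z\in U$,
$$\langle n',z-x\rangle+\|n'\|\le\gamma_x(n')\le1.$$
Also $\|n-n'\|\le\theta$ by (5), and $|\langle n-n',z-x\rangle|\le\theta/2$. Substituting in (14) gives $\varrho\|n\|\le3\theta/2$.

Finally, $n\in(1+\theta)S$, so (14) gives $\|n\|\ge1-\langle n,z-x\rangle\ge(1-\theta)/2$. Hence $\varrho\le3\theta/(1-\theta)\le4\theta$. ∎

### E. Proof of Theorem 2

*Round 1.* Let $S^\sigma$ denote $S_{x_1}$ at scale $\sigma$. For $\sigma\ge D$, the function in (4) lies between $\sigma\|n\|$ and $2\sigma\|n\|$. So $A=\mathbb B/\sigma$ is admissible in Lemma 2. Moreover, $S^\sigma\subseteq S^{\sigma/2}\subseteq2S^\sigma$ for every $\sigma$. The set $\hat S$ from one scale is therefore admissible at the next. Round 1 builds $\lesssim1+\log\Delta$ charts.

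*Correctness.* By part 1 of Lemma 2, the center $c$ selected in round $t$ satisfies $\|x_t-c\|_c\le1/4$. By (5), every $z\in\mathbb B(x_t,1/8)$ then has $\|z-c\|_c\le1/2$. Since $4\theta=\eta r$, part 2 shows that the output is a sandwich.

In particular, $\|x_{t+1}-c\|_c\le1/2$. Lemma 1 and part 1 give $\frac14S_{x_{t+1}}\subseteq\hat S\subseteq2S_{x_{t+1}}$. So $\hat S$ is admissible if round $t+1$ builds a chart.

*Cost.* A new center $c_j$ is stored only if $\|c_j-c_i\|_{c_i}>1/8$ for every earlier center $c_i$, because the stored set at $c_i$ is contained in $S_{c_i}$. The centers created in $\ell$ consecutive rounds lie on a polygonal curve of length at most $\ell$ and diameter at most $\min\{\Delta,\ell\}$. Theorem 1 bounds their number, and each costs $\lesssim1$ calls. For $\Delta\le T$, the cost of round 1 is absorbed because $N_d(T,\Delta)\ge\sqrt\Delta$. ∎

### F. Proof of Theorem 3

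Rescale so that $r=1$.

*The grid.* Define $Q_0=1$ and, for $1\le j\le m$,
$$w_j=\min\left\{\sqrt\Delta,\sqrt{T/Q_{j-1}}\right\},\qquad Q_j=w_jQ_{j-1}.$$
Inductively $Q_j\le T$ and $w_j\ge1$. The first option attains the minimum on an initial range $j\le k$, where $k\ge1$. After that, $Q_j/T=(Q_{j-1}/T)^{1/2}$. Hence $Q_m$ is the $k$-th term of (3).

Put $q_j=\lfloor w_j\rfloor$ and $\mathcal I=\prod_j\{0,\dots,q_j-1\}$. Then $2^{-m}N_d(T,\Delta)\le|\mathcal I|\le T$. For $a\in\mathcal I$, define
$$x_a=8d\,(q_1a_1,\dots,q_ma_m,\|a\|^2),\qquad \nu_a=(2a_1/q_1,\dots,2a_m/q_m,-1).$$
Direct calculation gives
$$\langle\nu_a,x_a-x_b\rangle=8d\|a-b\|^2,\qquad \|\nu_a\|\le\|\nu_a\|_1<2d.\tag{15}$$

*The polytopes.* Let $K$ be the convex hull of all points $x_a$ and all cubes $(x_a+x_b)/2+[-1,1]^d$ with $a\ne b$. Put $x_a^+=x_a+\nu_a/\|\nu_a\|$. For $\omega\in\{0,1\}^{\mathcal I}$, let
$$\mathcal C_\omega=\operatorname{conv}\bigl(K\cup\{x_a^+:\omega_a=1\}\bigr).$$
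These sets have two properties.

(a) *One call reads at most one bit.* For $a\ne b$, the midpoint of $x_a^+$ and $x_b^+$ lies in $K$. So for each direction $n$, at most one index $a$ has $\langle n,x_a^+\rangle>\max_K\langle n,\cdot\rangle$. The oracle returns $x_a^+$ if this index exists and $\omega_a=1$. Otherwise it returns a fixed maximizer over $K$.

(b) *A feasible answer $p$ to the query $(x_a,-\nu_a)$ that satisfies (1) determines $\omega_a$.* If $\omega_a=0$, then (15) shows that $x_a$ maximizes $\langle\nu_a,\cdot\rangle$ over $\mathcal C_\omega$. Hence $\langle\nu_a,p-x_a\rangle\le0$. If $\omega_a=1$, comparison with $x_a^+$ in (1) gives $\langle\nu_a,p-x_a\rangle\ge(1-\eta)\|\nu_a\|>0$.

*The walk.* Visit the points $x_a$ in lexicographic order along straight segments, asking $(x_a,-\nu_a)$ at each and using $g=0$ in between. This walk lies in $K$ and does not depend on $\omega$.

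A unit change in $a_j$ moves $x_a$ by at most $24dq_j$. The total variation of $a_j$ along the order is at most $2q_1\cdots q_j$. The length of the walk is therefore at most
$$48d\sum_jQ_{j-1}w_j^2\le48d^2T.$$
Also $q_j^2\le\Delta$. So, for some $\kappa=\kappa(d)$, the walk uses at most $\kappa T$ queries and every $\mathcal C_\omega$ has diameter at most $\kappa\Delta$.

*Counting calls.* Draw $\omega$ uniformly, and let $\pi_a$ be the probability that bit $a$ is ever read. An unread bit remains uniform given the transcript and the method's randomness. By (b),
$$\tfrac23\le\pi_a+\tfrac12(1-\pi_a),$$
so $\pi_a\ge1/3$. By (a), the expected number of calls is at least $|\mathcal I|/3$, and this holds for some fixed $\omega$.

If $\Delta\ge\kappa$, apply the construction to $(T/\kappa,\Delta/\kappa)$, which changes (3) by a constant factor. If $\Delta<\kappa$, then $N_d(T,\Delta)\lesssim1$ and the one-point grid suffices, with one query and diameter at most $1$. In either case, pad the walk to $T$ queries. ∎

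### G. Proof of Corollary 1

For the upper bound, let $\mathcal C$ be the hull of the curve. Run Algorithm 1 along the curve with $r=\zeta$, $\eta=1/2$ and $T\asymp1/\zeta$. Every point of the curve is within $\zeta$ of a returned polytope $V\subseteq\mathcal C$. The hull of these polytopes is thus within $\zeta$ of $\mathcal C$. It has $\lesssim T^\alpha$ vertices, since each vertex is an oracle answer or a center.

For the lower bound, take the polygonal curve of Appendix F with $\Delta=T$. Consider a polytope within Hausdorff distance $1$ of its hull. To each vertex, attach a convex combination $\sum_b\lambda_bx_b$ within distance $1$ of it. If the vertex maximizes $\langle\nu_a,\cdot\rangle$, then (15) gives
$$8d(1-\lambda_a)\le2\|\nu_a\|<4d,$$
so $\lambda_a>1/2$. Distinct indices therefore need distinct vertices, and there are $\gtrsim T^\alpha$ indices. Take $T=1/(48d^2\zeta)$ and scale by $\zeta$. If this $T$ is below $1$, the claim is trivial. ∎

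### H. Proof of Theorem 4

Write $H=\sum_{t\le T}1/t$. Note that $8L/(\mu t)\le r_t\le16L/(\mu t)$.

*The queries form walks.* Suppose $\|y_t-z_t\|\le r_t/4$, as holds at $t=1$. Since $z_t\in\mathcal C\subseteq U_t$ and $\|b_t\|/(\mu t)\le r_t/4$, nonexpansiveness gives $\|y_{t+1}-z_t\|\le r_t/2$. The sandwich then gives $\|y_{t+1}-z_{t+1}\|\le r_t/8\le r_{t+1}/4$. By induction, for all $t$ and $u\in\mathcal C$,
$$\|y_t-z_t\|\le\frac{r_t}4,\qquad \|z_{t+1}-z_t\|\le r_t,\qquad \|y_{t+1}-y_t\|\le r_t,\qquad \|y_t-u\|\le\frac{4L}\mu.\tag{16}$$

*Calls and delays.* Apply Theorem 2 between restarts, with diameter bound $8L/\mu$. The lengths of these periods grow geometrically, and the restart at time $2^j$ costs $\lesssim j+1$ calls. The jobs in any interval $(t_0,t]$ therefore need
$$\lesssim(t-t_0)^\alpha+\ln^2(2t)\tag{17}$$
calls. Taking $t_0=0$ proves the bound on total calls.

Call round $t+1$ *late* if the queue is nonempty at the end of round $t$. Otherwise $x_{t+1}=z_{t+1}$. For a late round, let $t_0<t$ be the last round that ended with an empty queue, or $0$ if there is none. Every round in $(t_0,t]$ made a call for a job in that interval. Since $\alpha<1$, (17) implies $t-t_0\lesssim\ln^2(2t)$.

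Using (16) if $t_0\ge t/2$, and the diameter bound otherwise,
$$\|x_{t+1}-z_{t+1}\|\lesssim\frac L\mu\cdot\frac{t-t_0}t\lesssim\frac L\mu\cdot\frac{\ln^2(2t)}t.$$
Each late round follows a call, so $\lesssim2^{j\alpha}$ rounds in $[2^j,2^{j+1})$ are late. Consequently,
$$\sum_t\|x_t-z_t\|\lesssim\frac L\mu\sum_{j\ge0}(j+1)^2\,2^{-j(1-\alpha)}\lesssim\frac L\mu.\tag{18}$$

*The clipping error.* Put $e_t=G_t-\sum_{\tau\le t}\nabla_\tau$, so that $\xi_t-e_t=\hat g_t-G_t$. Whether or not $b_t$ was shortened, $\langle b_t,\xi_t-e_t\rangle=2L\|\xi_t-e_t\|$. Hence $\langle b_t,e_t\rangle\le4L\|\xi_t\|-2L\|e_t\|$, and
$$\tfrac12\|e_t\|^2-\tfrac12\|e_{t-1}\|^2\le\langle e_t,b_t-\nabla_t\rangle\le L(4\|\xi_t\|-\|e_t\|).\tag{19}$$
Summing (19) gives $\sum_{t\le n}\|e_t\|\le4\sum_{t\le n}\|\xi_t\|$ for every $n$. Summation by parts yields
$$\mathbb E\sum_{t\le T}\|e_t\|/t\le4\varsigma H.\tag{20}$$

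If $e_T\ne0$, let $t_1\ge0$ be the last index before $T$ with $\|e_{t_1}\|<\|e_T\|$. Summing (19) over $(t_1,T]$ gives $(T-t_1)\|e_T\|\le4\sum_{t_1<t\le T}\|\xi_t\|$. Therefore
$$\|e_T\|\le4\sum_{t\le T}\frac{\|\xi_t\|}{T-t+1},\qquad \mathbb E\|e_T\|\le4\varsigma H.\tag{21}$$

*The regret.* For every $u\in\mathcal C$, strong convexity and (16) give
$$f_t(x_t)-f_t(u)\le\langle\nabla_t,y_t-u\rangle-\tfrac\mu2\|y_t-u\|^2+4L\|x_t-y_t\|.$$
By (16) and (18), the last terms sum to at most $16L^2H/\mu+C_dL^2/\mu$.

Since $u\in U_t$, we have $\|y_{t+1}-u\|\le\|y_t-b_t/(\mu t)-u\|$. Squaring and telescoping as in [19],
$$\sum_{t\le T}\left(\langle b_t,y_t-u\rangle-\tfrac\mu2\|y_t-u\|^2\right)\le\frac{2L^2H}\mu.$$

Finally, $\nabla_t-b_t=e_{t-1}-e_t$. Summation by parts and (16) give
$$\sum_{t\le T}\langle\nabla_t-b_t,y_t-u\rangle=\sum_{t<T}\langle e_t,y_{t+1}-y_t\rangle-\langle e_T,y_T-u\rangle\le\frac{16L}\mu\sum_{t\le T}\frac{\|e_t\|}t+\frac{4L}\mu\|e_T\|.$$
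By (20) and (21), the right side has expectation at most $80L\varsigma H/\mu$. The three pathwise bounds hold for all $u$ simultaneously. Adding them and using $H\le1+\ln T$ proves the theorem. ∎
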